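# Hereditary Gaussian Width and the Minimax Regret of Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits whose actions come from an arbitrary finite set $\mathcal A\subset\mathbb R^d$. The information ratio and the decision-estimation coefficient place the minimax regret between $\sqrt{dT}$ and $\sqrt{dT\log|\mathcal A|}$, and both ends can be wrong by polynomial factors. We close this gap when the available actions may be any subset of $\mathcal A$. Up to logarithms of $d$ and $T$, the minimax regret is $W(\mathcal A)\sqrt T$, where $W(\mathcal A)$ is the largest Gaussian width of a subset of $\mathcal A$ under its optimal design. The same formula holds for stochastic losses, for adversarial losses and, at large horizons, for contextual problems. The upper bounds follow from a structure theorem that controls the entropy of an action modulo a subspace. The lower bound applies to all adaptive algorithms and combines Pisier's inequality with a planting argument.

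**Keywords:** linear bandits, contextual bandits, information-directed sampling, decision-estimation coefficient, Gaussian width.

## 1 Introduction

We determine how the geometry of a feature set governs the regret of linear bandits. The two general theories of sequential decision making are built on the information ratio (Russo and Van Roy, 2016, 2018) and the decision-estimation coefficient, or DEC (Foster et al., 2021, 2023). Both bound the regret by combining the price of one unit of information with the amount of information needed. Neu, Papini, and Schwartz (2024) connect them through an averaged DEC, and ask whether averaging can also lead to matching lower bounds and a full characterization of the minimax regret.

The obstacle is the second factor. The DEC lower bounds do not contain it, and the upper bounds replace it by the logarithm of a class size. Chen et al. (2024) single out this *estimation gap* as a main open question and illustrate it with linear bandits. There the price of information is of order $d$, whereas the regret is of order $\sqrt{dT}$ on the vertices of a simplex and $d\sqrt T$ on those of a cube. Sharp rates have been obtained for particular domains (Dani et al., 2008; Bubeck et al., 2012; Shamir, 2015), but we know of no general formula.

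Our main result is such a formula for problems in which the learner may be offered any subset of a known set $\mathcal A$. Let $\Sigma_p$ be the covariance of a distribution $p$, and let $g$ be a standard Gaussian vector. Up to logarithmic factors, the minimax regret is $W(\mathcal A)\sqrt T$, where
$$
W(\mathcal A)=\max_{B\subseteq\mathcal A}\ \min_{p\in\Delta_B}\ \mathbb E\max_{b\in B}\langle b,\Sigma_p^{-1/2}g\rangle .
$$
The hidden factors do not depend on $|\mathcal A|$. In the Bayesian setting, Thompson sampling attains this rate under every prior. So does information-directed sampling (IDS) with a suitable information gain.

Two results are behind the formula. The first says that, for every $k$, a random action can be described modulo a $k$-dimensional subspace with about $W(\mathcal A)^2/k$ nats. Information within a $k$-dimensional subspace has price $k$, so the product of price and amount is controlled in every dimension. The second result turns the width of a set into a hard *stochastic* problem on a random subset of it.

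Gaussian widths under optimal designs were used in bandit algorithms by Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). The closest work to ours is that of Maiti et al. (2026). They show that the width characterizes best-arm identification by non-adaptive algorithms, and that adaptive algorithms can beat it polynomially on some sets. Our lower bound shows that this advantage disappears on the worst subset.

Our upper bound is related to the quantization and chaining arguments of Dong and Van Roy (2018) and Gouverneur et al. (2024), except that we chain over dimensions instead of distances. Maximizing over subsets is an idea from discrepancy theory, and our use of Pisier's inequality resembles that of Dadush et al. (2018).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $P_U$ for the orthogonal projection onto $U$, and $L_d=1+\log d$. The letters $c,C$ denote absolute positive constants. We write $x\lesssim y$ if $x\le C\log^C(2dT)\,y$, and $x\asymp y$ if the reverse also holds.

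## 2 Preliminaries

Let $\mathcal A$ be a finite set that affinely spans $\mathbb R^d$, with $d\ge1$. The environment fixes in advance nonempty sets $X_t\subseteq\mathcal A$ and affine functions $\ell_t$. In each round $t=1,\dots,T$:

- the learner observes the context $X_t$,
- the learner picks $A_t\in X_t$, possibly at random,
- the learner observes $Y_t=\ell_t(A_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians.

We consider three minimax expected regrets.

- $R^{\rm adv}_T(B)$: here $X_t=B$ and $|\ell_t|\le1$ on $B$. The comparator is the best fixed action.
- $R^{\rm sto}_T(B)$: the same problem, with all $\ell_t$ equal.
- $R^{\rm ctx}_T(\mathcal A)$: the sets $X_t$ are arbitrary, and all $\ell_t$ equal one function with $|\ell|\le1$ on $\mathcal A$. The comparator in round $t$ is the best action in $X_t$.

These quantities are affine invariant. For upper bounds we may therefore assume, by John's theorem, that $\mathcal A$ lies in the unit ball and that its convex hull contains the centered ball of radius $1/d$. A loss bounded by $1$ on $\mathcal A$ then has intercept at most $1$ in absolute value and slope of norm at most $d$.

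We use the following standard facts. Facts (a)–(c) can be found in Pisier (1989).

**(a)** If $f$ is convex, then $\mathbb Ef(\Sigma^{1/2}g)$ is nondecreasing in $\Sigma$. An $L$-Lipschitz function of $g$ exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. In particular, a seminorm of $g$ exceeds $1+t$ times its mean with probability at most $e^{-t^2/\pi}$.

**(b)** (Sudakov.) A set $S$ with $\mathbb E\max_{b\in S}\langle b,g\rangle\le v$ can be covered by $\exp(Cv^2/r^2)$ balls of radius $r$.

**(c)** (Pisier.) Let $\|\cdot\|$ be any norm on $\mathbb R^n$, let $f:\mathbb R^n\to\mathbb R^n$ satisfy $\|f\|\le1$, and let $\Gamma=\mathbb E[f(g)g^\top]$. Then $\mathbb E\|\Gamma g\|\le CL_n$.

**(d)** (Tropp, 2015, Theorem 5.1.1.) Independent $d\times d$ matrices $0\preceq F_i\preceq rI$ satisfy
$$\textstyle\mathbb E\|\sum_iF_i\|_{\rm op}\le(e-1)\|\sum_i\mathbb EF_i\|_{\rm op}+r\log d.$$

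**(e)** (See Russo and Zou, 2016.) If a random vector $u$ takes at most $e^H$ values, then $\mathbb E\langle u,g\rangle\le\sqrt{2H\,\mathbb E|u|^2}$, whatever its dependence on $g$. Also, $n$ fixed vectors of norm at most $R$ satisfy $\mathbb E\max_i\langle u_i,g\rangle^2\le CR^2\log(en)$.

## 3 Two approaches to linear bandits

### 3.1 The information ratio and the decision-estimation coefficient

Suppose that the losses are drawn from a prior, and let $a^*$ be the best action. Write $\mathbb E_t$ and $I_t$ for expectation and mutual information given the history before round $t$. The posterior regret of a policy $\pi$ is $r_t(\pi)=\mathbb E_t[\ell_t(A)-\ell_t(a^*)]$, where $A\sim\pi$.

For any information gain $\mathrm{IG}_t$ and any $\mu>0$, the Bayesian regret of the policies $\pi_t$ equals
$$
\sum_t\mathbb E\big[r_t(\pi_t)-\mu\,\mathrm{IG}_t(\pi_t)\big]+\mu\sum_t\mathbb E\,\mathrm{IG}_t(\pi_t).\tag{1}
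$$
The bracket is the Bayesian form of the averaged DEC, and regularized IDS is the rule that minimizes it.

If $\mathrm{IG}_t$ is the information about $a^*$, the bracket can be made $O(d/\mu)$ and the second sum is at most $\log|\mathcal A|$. This gives regret $O(\sqrt{dT\log|\mathcal A|})$. The DEC itself is $O(d/\mu)$ on every action set, so its lower bounds cannot exceed order $\sqrt{dT}$.

### 3.2 Experimental design

After $n$ observations from a design $p$, the least-squares error in the slope is approximately $\Sigma_p^{-1/2}g/\sqrt n$. The accuracy with which the actions of a finite set $B$ can be compared is thus measured by its *width*
$$
w(B)=\min_{p\in\Delta_B}\mathbb E\max_{b\in B}\langle b,\Sigma_p^{-1/2}g\rangle .
$$
Here we work in the affine hull of $B$ and require $\Sigma_p$ to be nonsingular there. Singletons have width zero.

The width describes uniform estimation from a fixed design. A learner can adapt its design and only has to find a good action, so the width does not directly give a lower bound. Nor does it directly give an upper bound when the losses or the available actions change over time.

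## 4 Hereditary width and chained information-directed sampling

The *hereditary width* of $\mathcal A$ is $W(\mathcal A)=\max_{B\subseteq\mathcal A}w(B)$. We abbreviate it to $W$.

**Lemma 1.** *The minimum defining $w$ is attained, and neither $w$ nor $W$ increases under affine maps. Moreover,*
$$\sqrt{d/\pi}\le W(\mathcal A)\le\min\big\{d,\sqrt{2d\log|\mathcal A|}\big\}.$$

Our measure of the amount of information is an entropy modulo a subspace. For a distribution $q$, let $H(q;k,\delta)$ be the smallest value of $\log|\mathcal N|$ over finite sets $\mathcal N$ and linear subspaces $U$ such that
$$
\dim U<k\qquad\text{and}\qquad\mathbb E_{a\sim q}\,\mathrm{dist}(a,\mathcal N+U)^2\le\delta .
$$

Set $J=\lfloor\log_2d\rfloor+1$, $k_j=2^{J-j}$ and $\delta=(2dT)^{-4}$. For $1\le j\le J$, let $(\mathcal N_j,U_j)$ attain $H(q;k_j,\delta)$. Put $U_0=\mathbb R^d$, so that $\dim U_j<k_j$ for all $j$ and $U_J=\{0\}$.

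Let $\chi_j(a)$ list, for each $i\le j$, a point of $\mathcal N_i$ nearest to $a$ modulo $U_i$. It takes at most $e^{H_j}$ values, where $H_j=\sum_{i\le j}\log|\mathcal N_i|$. We call $\chi_1,\dots,\chi_J$ the *targets* of $q$, and let $\chi_0$ be constant.

*Chained IDS* uses the targets of the prior law of $a^*$. It minimizes $r_t(\pi)-\mu\,\mathrm{IG}_t(\pi)$, where
$$
\mathrm{IG}_t(\pi)=\sum_{j=1}^Jk_{j-1}\,I_t\big(\chi_j(a^*);(A,Y)\big).\tag{2}
$$

For contextual problems we use a frequentist algorithm in which the targets appear only in the analysis. It combines the independent levels of Auer (2002) and Chu et al. (2011) with Gaussian sampling. Write $\tilde a=(1,a)$.

> **Algorithm 1.** Set $\lambda=1/(d^2+1)$, $\alpha=12\sqrt{\log(eT)}$ and $S=\lceil\log_2T\rceil+1$. Each level $s\le S$ keeps its own data, with Gram matrix $G_s=\lambda I+\sum\tilde a\tilde a^\top$ and estimate $\hat\theta_s=G_s^{-1}\sum\tilde aY$.
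>
> In round $t$, set $B=X_t$. For $s=1,\dots,S$:
>
> 1. If some $b\in B$ has $\tilde b^\top G_s^{-1}\tilde b>1$, play it, store the observation at level $s$, and end the round.
> 2. Otherwise let $v=\mathbb E\max_{b\in B}\langle\tilde b,\zeta\rangle$, where $\zeta\sim N(0,G_s^{-1})$. If $v>2^{-s}/\alpha$, draw $\zeta$, play the maximizer, store the observation at level $s$, and end the round.
> 3. Otherwise delete from $B$ every action whose loss under $\hat\theta_s$ exceeds the smallest one by more than $2^{-s}$.
>
> If no level ends the round, play any remaining action.

## 5 Main results

### 5.1 The characterization

**Theorem 1.** *For every $\mathcal A$ and every $T\ge d^2$,*
$$
\max_{B\subseteq\mathcal A}R_T^{\rm sto}(B)\ \asymp\ \max_{B\subseteq\mathcal A}R_T^{\rm adv}(B)\ \asymp\ W(\mathcal A)\sqrt T .
$$
*There is also a threshold $T_0(\mathcal A)$ such that $R_T^{\rm ctx}(\mathcal A)\asymp W(\mathcal A)\sqrt T$ for all $T\ge T_0(\mathcal A)$.*

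The theorem follows from Theorems 2, 4 and 5 below, with Theorem 4 applied to each subset in its own affine hull.

Many assumptions on action sets are preserved by taking subsets, including bounds on cardinality, sparsity or rank. Theorem 1 determines the minimax regret under every such assumption.

**Corollary 1.** *Let $\mathscr F$ be a family of finite subsets of $\mathbb R^d$ that is closed under taking nonempty subsets. For $T\ge d^2$, the worst minimax regret over $\mathscr F$, stochastic or adversarial, is $\asymp\sqrt T\sup_{B\in\mathscr F}w(B)$.*

### 5.2 Lower bound

**Theorem 2.** *For every $T\ge d^2$, some $B\subseteq\mathcal A$ satisfies $R^{\rm sto}_T(B)\gtrsim W\sqrt T$. For $T\ge T_0(\mathcal A)$, this remains true when the losses must be bounded by $1$ on all of $\mathcal A$.*

### 5.3 The structure theorem

**Theorem 3.** *Let $q$ be a distribution on a finite subset $Z$ of the unit ball of $\mathbb R^d$. For all $k>0$ and $0<\delta\le1/2$,*
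$$
H(q;k,\delta)\le C\log^C(d/\delta)\,\Big(1+\frac{W(Z)^2}{k}\Big).
$$

Since $W^2\ge d/\pi$, the targets of every distribution on $\mathcal A$ therefore satisfy
$$
k_{j-1}H_j\lesssim W^2\qquad(1\le j\le J).\tag{3}
$$

### 5.4 Upper bounds

**Theorem 4.** *Let $X_t=\mathcal A$ for all $t$. Under every prior on sequences of losses bounded by $1$ on $\mathcal A$, both Thompson sampling and chained IDS with $\mu=\sqrt T/W$ have Bayesian regret $\lesssim W\sqrt T$. Consequently, $R^{\rm adv}_T(\mathcal A)\lesssim W\sqrt T$.*

**Theorem 5.** *For every $T$, Algorithm 1 has regret $\lesssim W\sqrt T$ on every contextual problem over $\mathcal A$.*

## 6 Analysis

We prove Theorem 3 first, since both the lower and the upper bounds depend on it. Theorem 5 is proved in Appendix B. Lemmas stated without proof are proved in Appendix C.

### 6.1 The proof of Theorem 3

We partition $Z$ into cells and refine the partition until the variation within cells is nearly confined to one subspace. The difficulty is that all cells must be refined in a common metric, while the union of the recentered cells is not a subset of $Z$. The next lemma overcomes this by sampling a few cells and projecting out their centers.

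**Lemma 2.** *Let $a$ be a random point of a finite set $Z'\subset\mathbb R^d$, and let $\iota$ be a label determined by $a$. Given vectors $c_\iota$, put $z=a-c_\iota$, except that $z=0$ for a special label $\bot$. Suppose that $\mathbb Ezz^\top\preceq I$ and $|z|^2\le Ln$, where $n\ge400$ and $L\ge2$. Then there are sets $\mathcal N_\iota$ with*
$$
\log|\mathcal N_\iota|\le CL\Big(\frac{W(Z')^2}{n}+L_d\log L\Big)\qquad\text{and}\qquad\mathbb E\,\mathrm{dist}(z,\mathcal N_\iota)^2\le\frac n8 .
$$

We first cover half of the mass of $q$ to accuracy $\varepsilon\in(0,1/2]$. Set
$$
\lambda=\frac{\varepsilon^2}{16d},\qquad\tau=1+\log(1+1/\lambda),\qquad S=\lceil2\tau\log(\tau d)\rceil,\qquad L=4S .
$$
We maintain a partition of a subset of $Z$, starting from the single cell $Z$. For $a\sim q$, let $r$ be $a$ minus the mean of its cell, or zero if $a$ has been discarded. Let $M=\mathbb Err^\top$, with eigenvalues $\mu_i\in[0,1]$, and define
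$$
n=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad\Phi=\log\det(I+M/\lambda).
$$
The inequalities $\frac x{1+x}\le\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ give $n\le\Phi\le\tau n$.

While $n>\max\{k/2,400\}$, we perform the following step. The vector $z=(M+\lambda I)^{-1/2}r$ satisfies $\mathbb Ezz^\top\preceq I$ and $\mathbb E|z|^2=n$. Discard the points with $|z|^2>Ln$, which have mass at most $1/L$. Apply Lemma 2 to $Z'=(M+\lambda I)^{-1/2}Z$, with the cells as labels and $\bot$ for all discarded points. Then split each cell according to the nearest point of $\mathcal N_\iota$.

Means minimize squared error, so the new matrix $M'$ satisfies $\mathrm{tr}((M+\lambda I)^{-1}M')\le n/8$. By concavity of $\log\det$,
$$
\Phi'-\Phi\le\mathrm{tr}\big((M+\lambda I)^{-1}(M'-M)\big)\le-\frac{7n}8\le-\frac{7\Phi}{8\tau}.
$$
Initially $\Phi\le\tau d$, so the process stops within $S$ steps. It discards mass at most $1/4$. The logarithm of the final number of cells is at most $CSL(W(Z)^2/k+L_d\log L)$.

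Let $\mathcal N$ be the set of final cell means, and let $U$ be spanned by the eigenvectors with $\mu_i>\lambda$. Each of these contributes more than $1/2$ to $n$, so $\dim U<\max\{k,800\}$. Also, $\mathbb E|P_{U^\perp}r|^2\le d\lambda=\varepsilon^2/16$. By Markov's inequality, $\mathrm{dist}(a,\mathcal N+U)\le\varepsilon/2$ with probability at least $1/2$.

If $k<800$, replace $\mathcal N$ by its sum with an $\varepsilon/2$-net of the radius-$2$ ball of $U$, and replace $U$ by $\{0\}$. In all cases we obtain
$$
\dim U<k,\qquad\mathbb P\big(\mathrm{dist}(a,\mathcal N+U)\le\varepsilon\big)\ge\tfrac12,\qquad\log|\mathcal N|\le C\log^C(d/\varepsilon)\Big(1+\frac{W(Z)^2}k\Big).
$$

Finally, let $m=\lceil\log_2(2/\delta)\rceil$ and $\varepsilon=\sqrt{\delta/2}$. Apply this construction up to $m$ times with $k/m$ in place of $k$, each time to $q$ conditioned on the points not yet covered. Take the sum of the subspaces, and the union of the nets with $\{0\}$. The dimension is less than $k$, and the mean squared distance is at most $\varepsilon^2+2^{-m}\le\delta$. ∎

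### 6.2 The proof of Theorem 2

We first couple an action with a Gaussian loss so that the two stay correlated after a moderate number of observations. We then find a posterior at which further observations say little about the action. Finally, we hide the action among independent decoys.

**Lemma 3.** *There exist an integer $k\le d$, a Euclidean space $V$ with $k/2<\dim V\le k$, an affine map $u:\mathbb R^d\to V$, a set $B_1\subseteq\mathcal A$, a number $\rho>0$, and jointly distributed $z\sim N(0,I_V)$ and $b,b'\in B_1$, none depending on $T$, with the following properties.*

1. *On $B_1$ we have $|u|\le R:=\sqrt{L_dk}$.*
2. *We have $\rho\gtrsim W$ and $\bar H:=\log(e|B_1|)\lesssim W^2/k$.*
3. *Let $D$ be generated from $z$ and independent randomness, and let $\hat z=\mathbb E[z\mid D]$. If $\mathbb E|z-\hat z|^2\ge k/4$, then $\mathbb E\langle u(b)-u(b'),z-\hat z\rangle\ge4\rho$.*

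Define
$$
m=\frac{\rho^2}{R^2},\quad\beta=\max\Big\{1,\frac{\bar H}m\Big\},\quad\eta=\frac{c_0}\beta,\quad h=\frac{\eta m}{200},\quad n_0=\Big\lceil\frac{2\bar H}{\eta h}\Big\rceil,\quad\gamma=\frac1{\sqrt{4L_dn_0T}},
$$
where $c_0$ is a sufficiently small absolute constant. Lemma 3 gives $m\gtrsim W^2/k$, and hence $\beta\lesssim1$ and $n_0\lesssim1$. By facts (a) and (e), every centered Gaussian vector $\zeta$ with covariance at most $I$ satisfies
$$
\Big(\mathbb E\max_{x\in B_1}\langle u(x),\zeta\rangle^2\Big)^{1/2}\le CR\sqrt{\bar H}\le C\rho\sqrt\beta .\tag{4}
$$

A *probe* of a vector $\zeta$ selects $x\in B_1$ and observes $\gamma\langle u(x),\zeta\rangle$ plus standard Gaussian noise. The next proof is an entropy-increment argument, similar in spirit to the conditioning technique of Raghavendra and Tan (2012).

**Lemma 4.** *There is a joint law $\nu$ of $b\in B_1$ and a centered Gaussian vector $\zeta$ with covariance at most $I$ such that $\mathbb E\langle u(b),\zeta\rangle\ge\rho$, and every adaptive sequence of $T$ probes of $\zeta$ has mutual information at most $h$ with $b$.*

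*Proof.* Start from $(z,b,b')$ in Lemma 3. Call a history of probes of $z$ *stalled* if, given that history, no $T$ further probes have mutual information more than $h$ with $(b,b')$. As long as the history is not stalled, run a block of $T$ probes that maximizes this information. Such a strategy exists and is measurable, by backward induction over the finite set $B_1$. Stop after at most $n_0$ blocks, and call the final history $D$.

The entropy of $(b,b')$ is at most $2\bar H$. By the chain rule, the expected number of blocks is at most $2\bar H/h$. Hence $D$ is stalled with probability at least $1-\eta$.

Given $D$, the vector $z$ is Gaussian with covariance $(I+G)^{-1}$, where $G\succeq0$ and $\mathrm{tr}\,G\le n_0T\gamma^2R^2=k/4$. Thus $\mathbb E|z-\hat z|^2\ge\dim V-k/4\ge k/4$, and Lemma 3 gives
$$\mathbb E\langle u(b)-u(b'),z-\hat z\rangle\ge4\rho.$$
By (4), histories that are not stalled contribute at most $2C\eta\rho\sqrt\beta\le2\rho$. Some stalled history therefore has conditional expectation at least $2\rho$. Given that history, one of the pairs $(b,z-\hat z)$ and $(b',\hat z-z)$ has the required properties. ∎

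We now define the hard problem. Draw $b_1,\dots,b_N$ independently from the $b$-marginal of $\nu$, and reveal the list $\mathbf b=(b_1,\dots,b_N)$. Its entries form the action set. Draw a hidden uniform index $i^*$, and draw $\zeta$ from $\nu$ conditioned on $b=b_{i^*}$. The loss is
$$\ell(x)=-\gamma\langle u(x),\zeta\rangle.$$
Up to a sign, each round is a probe of $\zeta$. Let $i_t$ be the smallest index with $b_{i_t}=A_t$.

The learner may use the list to choose its probes, so Lemma 4 does not apply immediately. We show that a long list is of little help. The argument is related to channel resolvability (Han and Verdú, 1993) and quiet planting (Krzakala and Zdeborová, 2009).

**Lemma 5.** *For every learner, every $t\le T$ and every $\Lambda>1$,*
$$
\mathbb P(i_t=i^*)\le\frac{h+1}{\log\Lambda}+\Lambda\sqrt{\frac{T\bar H}N}+\frac\Lambda N .
$$

*Proof.* Let $O=(A_s,Y_s)_{s\le T}$. Let $\mathbb P_0$ be the law obtained by drawing $\zeta$ from its marginal, independently of $(\mathbf b,i^*)$. The density of $\mathbb P$ with respect to $\mathbb P_0$ on $(\mathbf b,i^*,O)$ is $\mathcal L=\mathcal L(b_{i^*},O)$, where
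$$
\mathcal L(x,O)=\frac{\mathbb E_\nu\big[\prod_s\varphi(Y_s+\gamma\langle u(A_s),\zeta\rangle)\mid b=x\big]}{\mathbb E_\nu\big[\prod_s\varphi(Y_s+\gamma\langle u(A_s),\zeta\rangle)\big]} .
$$
Here $\varphi$ is the standard Gaussian density, and the expectations are over $\zeta$ with $O$ held fixed. Under $\mathbb P_0$, the index $i^*$ is independent of $i_t$. Hence $\mathbb P(i_t=i^*,\ \mathcal L\le\Lambda)\le\Lambda/N$.

Under $\mathbb P_0$, each $Y_s$ is independent of $\mathbf b$ given $A_s$ and the past. The chain rule gives $I(\mathbf b;O)\le T\bar H$. Since the $b_i$ are independent,
$$
I(b_{i^*};O)\le\frac1N\sum_iI(b_i;O)\le\frac{T\bar H}N .
$$
Let $\mathbb P_\times$ be the product of the $\mathbb P_0$-marginals of $b_{i^*}$ and $O$. Pinsker's inequality yields
$$
\mathbb P(\mathcal L\le\Lambda)=\mathbb E_0[\mathcal L\,\mathbf 1_{\mathcal L\le\Lambda}]\ge\mathbb E_\times[\mathcal L\,\mathbf 1_{\mathcal L\le\Lambda}]-\Lambda\sqrt{T\bar H/N}.
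$$

The measure $\mathbb Q=\mathcal L\cdot\mathbb P_\times$ is the law of $(b,O)$ when $(b,\zeta)\sim\nu$ and the learner is run on an independent list. This is a randomized probing strategy, so Lemma 4 gives $\mathbb E_{\mathbb Q}\log\mathcal L\le h$. The negative part of $\log\mathcal L$ has $\mathbb Q$-mean at most $1/e$. By Markov's inequality, $\mathbb Q(\mathcal L>\Lambda)\le(h+1)/\log\Lambda$. Combining these bounds proves the lemma. ∎

We can now finish the proof. Any $d+1$ affinely independent actions form an unstructured bandit, so
$$
\max_{B\subseteq\mathcal A}R^{\rm sto}_T(B)\ge\sqrt{dT}/27\tag{5}
$$
(Lattimore and Szepesvári, 2020, Theorem 15.2). If $m\le C_1\beta\log(2\beta T)$, where $C_1$ is a large absolute constant, then $W^2\lesssim km\lesssim d$ and (5) suffices.

Otherwise, take $\Lambda=e^{m/200}$ and $N=\lceil\Lambda^4\rceil$. Then $\log N\le m/32$, and Lemma 5 gives
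$$
\mathbb P(i_t=i^*)\le\eta+\frac{200}m+\frac{\sqrt{T\beta m}}\Lambda+\Lambda^{-3}\le2\eta .
$$
The vector $\zeta$ has its Gaussian $\nu$-marginal and is independent of the decoys $(b_i)_{i\ne i^*}$. Apply fact (e) to the decoys together with the zero vector, and apply Cauchy–Schwarz and (4) on the event $i_t=i^*$. This gives
$$
\mathbb E\langle u(A_t),\zeta\rangle\le R\sqrt{2\log N}+\sqrt{2\eta}\cdot C\rho\sqrt\beta\le\frac\rho4+\frac\rho4 .
$$
Since $\mathbb E\langle u(b_{i^*}),\zeta\rangle\ge\rho$, the expected regret is at least $T\gamma\rho/2\gtrsim W\sqrt T$.

It remains to exclude losses that are not bounded by $1$ on $B_1$. Such a loss requires
$$|\zeta|>\frac1{\gamma R}\ge2\sqrt{T/k}\ge\sqrt k+\sqrt{T/k},$$
which has probability at most $e^{-\sqrt T/2}$ because $T\ge k^2$. The regret is always at most $2T\gamma R|\zeta|\le\sqrt{kT}|\zeta|$. By Cauchy–Schwarz, these losses contribute at most $Te^{-\sqrt T/4}\le C$.

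The bound holds for every choice of learners indexed by the list. Some list therefore has minimax regret at least $T\gamma\rho/2-C$, and (5) absorbs the constant.

For the last claim of the theorem, note that $\max_{\mathcal A}|u|$ does not depend on $T$, while $\gamma\le T^{-1/2}$. For large $T$, the same tail estimate lets us require boundedness on $\mathcal A$. The instances behind (5) have values $O(\sqrt{d/T})$ on an affine basis, so they too are eventually bounded by $1$ on $\mathcal A$. ∎

### 6.3 The proof of Theorem 4

The targets split an action into pieces, each of which lies in a fixed subspace. The splitting remains valid after conditioning, which lets us keep the same targets in every round.

**Lemma 6.** *Let $a\sim q$ be jointly distributed with a random variable $\omega$, and let $\chi_j=\chi_j(a)$ be the targets of $q$. Define*
$$
D_j=\mathbb E[a\mid\omega,\chi_j]-\mathbb E[a\mid\omega,\chi_{j-1}],\qquad\bar D_j=P_{U_{j-1}}D_j,\qquad\epsilon=a-\mathbb E[a\mid\omega]-\sum_{j=1}^J\bar D_j .
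$$
*Then $\mathbb E[D_j\mid\omega]=0$ and $\mathbb E[D_jD_j^\top\mid\omega]\preceq\mathrm{Cov}(a\mid\omega)$. Moreover, $\mathbb E|D_j-\bar D_j|^2\le\delta$ and $\mathbb E|\epsilon|^2\le(J+1)^2\delta$.*

Apply the lemma to $a^*$, with $\omega$ the history before round $t$. Let $\theta_t$ be the slope of $\ell_t$, and put $\phi_j=\mathbb E_t[\theta_t\mid\chi_j]-\mathbb E_t\theta_t$. Thompson sampling draws its action from the posterior law $\pi$ of $a^*$, so
$$
r_t(\pi)=-\mathbb E_t\langle\theta_t,a^*-\mathbb E_ta^*\rangle\le-\sum_j\mathbb E_t\langle\phi_j,\bar D_j\rangle+d\,\mathbb E_t|\epsilon| .
$$
The matrix $S_j=\mathbb E_t\bar D_j\bar D_j^\top$ has rank at most $k_{j-1}$. Cauchy–Schwarz with $S_j$ and its pseudoinverse gives
$$
\big(\mathbb E_t\langle\phi_j,\bar D_j\rangle\big)^2\le k_{j-1}\,\mathbb E_t[\phi_j^\top S_j\phi_j]\le2k_{j-1}\Big(\mathbb E_t[\phi_j^\top\Sigma_\pi\phi_j]+d^2\,\mathbb E_t|D_j-\bar D_j|^2\Big).
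$$

For each value of $\chi_j$, the affine function $a\mapsto\mathbb E_t[\ell_t(a)\mid\chi_j]-\mathbb E_t\ell_t(a)$ has slope $\phi_j$. Its mean square under $\pi$ is thus at least $\phi_j^\top\Sigma_\pi\phi_j$. Given the history and the action, $Y$ is subgaussian with variance proxy $2$, so a squared shift of its mean is at most four times the relative entropy. Therefore
$$\mathbb E_t[\phi_j^\top\Sigma_\pi\phi_j]\le4I_t(\chi_j;(A,Y)).$$

Summing over $j$ and using (2), we obtain
$$
r_t(\pi)\le\sqrt{8J\,\mathrm{IG}_t(\pi)}+e_t\le\mu\,\mathrm{IG}_t(\pi)+\frac{2J}\mu+e_t .
$$
Here $e_t$ collects the approximation errors. Under any algorithm, $\mathbb Ee_t\le(2Jd^{3/2}+d(J+1))\sqrt\delta\le J/T$.

The bracket in (1) is thus at most $2J/\mu+e_t$ for Thompson sampling, and also for chained IDS, which minimizes it. By the chain rule and (3),
$$\sum_t\mathbb E\,\mathrm{IG}_t(\pi_t)\le\sum_jk_{j-1}H_j\lesssim W^2.$$
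Taking $\mu=\sqrt T/W$ proves the Bayesian bounds.

The frequentist bound follows by minimax duality, as in Bubeck et al. (2015). The set of loss sequences is compact, and Gaussian noise makes the regret of any fixed algorithm continuous on it. The Bayesian regret is affine in the prior and in mixtures of algorithms. The theorem of Fan (1953) therefore allows us to exchange the supremum over priors with the infimum over algorithms. ∎

## 7 Discussion

We have identified the quantity that is missing from the DEC lower bounds for linear losses. We close by describing the limits of the result.

**General model classes.** Theorems 2 and 4 show that an averaged coefficient yields the minimax rate once information is measured by (2). This addresses the question of Neu et al. (2024) for linear losses and worst-case subsets. It does not settle that question for arbitrary model classes. Our lower bound uses the freedom to choose any bounded affine loss, and need not hold under further constraints such as a sparse slope.

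**A single action set.** We do not characterize $R_T^{\rm sto}(\mathcal A)$ when the whole of $\mathcal A$ is always available. Extra actions can make a problem easier, and the examples of Maiti et al. (2026) indicate that the width is then not the right quantity. Theorem 1 does show that $W(\mathcal A)\sqrt T$ is, up to logarithms, the smallest valid regret bound that is monotone under inclusion.

**Contexts.** Theorem 5 uses that the contexts are fixed in advance, and we leave adaptively chosen contexts open. The threshold $T_0(\mathcal A)$ arises because the hardest subset may be very small relative to $\mathcal A$. It can be large for badly conditioned sets.

**Logarithms and computation.** We have not optimized the logarithmic factors. The adversarial algorithm is obtained by duality, and we give no efficient method for computing the targets. Algorithm 1 needs neither the targets nor the value of $W$.

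## References

- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.
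- K. Fan. Minimax theorems. *PNAS*, 1953.
- D. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
- A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, and M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv, 2024.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.
- F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 2009.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
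- A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. 2026.
- G. Neu, M. Papini, and L. Schwartz. Optimistic information-directed sampling. *COLT*, 2024.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
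- A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

## Appendix A. Examples

### A.1 A simplex times a cube

Let $\mathcal A=\{e_1,\dots,e_n\}\times\{\pm1\}^m$ with $m\le n$, so that $d=n-1+m$. Every design on the cube has $(\Sigma_p^{-1})_{ii}\ge1/(\Sigma_p)_{ii}\ge1$. The cube thus has width at least $m\sqrt{2/\pi}$, and with Lemma 1 we get $W\ge c(\sqrt n+m)$.

For the reverse bound, use two exact targets: the simplex vertex and the whole action. The corresponding subspaces $U_0$ and $U_1$ have dimensions $d$ and $m$. The proof of Theorem 4 then bounds the regret on every subset by $C\sqrt{T(d\log n+m(m+\log n))}$. Theorem 2 gives $W\asymp\sqrt n+m$.

For $m=n^{2/3}$, the coefficient of $\sqrt T$ is $n^{2/3}$. The lower and upper bounds of Section 3.1 give $n^{1/2}$ and $n^{5/6}$.

### A.2 Sparse actions

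Let $\mathcal A$ consist of the vectors in $\{-1,0,1\}^d$ with $m$ nonzero entries, where $m$ divides $d$. It contains a union $B$ of $d/m$ cubes on disjoint blocks of coordinates. Under any design on $B$, some block has average coordinate variance at most $m/d$. By convexity of $x^{-1/2}$, we get $w(B)\ge\sqrt{2dm/\pi}$. Together with Lemma 1, this gives $W\asymp\sqrt{dm}$.

## Appendix B. The proof of Theorem 5

Write $\ell(a)=\langle\tilde a,\theta\rangle$, so that $\lambda|\theta|^2\le1$.

**Accuracy of elimination.** Draw the noise and the internal randomness in advance, independently for each round and level. Condition on all internal randomness and on the noise of the levels below $s$. This determines which rounds reach level $s$, the sets $B$ in those rounds, and the actions stored at level $s$.

Consequently, $\hat\theta_s-\theta$ is the sum of a bias of $G_s$-norm at most $1$ and a centered Gaussian vector with covariance at most $G_s^{-1}$. The $G_s^{-1}$-diameter of $B$ is at most $\sqrt{2\pi}\,v$, as one sees by restricting the maximum in $v$ to two points. By fact (a), with probability at least $1-T^{-3}$,
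$$
\max_{b,b'\in B}\langle\tilde b-\tilde b',\hat\theta_s-\theta\rangle\le2v+\sqrt{2\pi}\,v\,\big(1+\sqrt{6\log T}\big)\le\alpha v .
$$
The event that this fails in some round and level contributes $O(1)$ to the expected regret.

Outside that event, Step 3 never deletes an optimal action, and all actions reaching level $s$ have gap at most $2^{2-s}$. Rounds that pass all levels cost at most $1$ in total. Each use of Step 1 at least doubles $\det G_s$, so Step 1 is used $\lesssim d$ times. A round that ends in Step 2 costs at most $4\alpha v$. It remains to bound the sum of $v$ over these rounds.

**The sum of the widths.** Fix a level $s$, and write $G$ for its current Gram matrix. If round $t$ ends in Step 2 of level $s$, let $a_t=A_t$ and $v_t=v$. Otherwise, let $a_t$ be a fixed action and $v_t=0$.

Apply Lemma 6 to $a_t$ at a uniformly random time $t$, with $\omega$ consisting of $t$ and the preceding history. The targets are those of the unconditional law of this action, so they are deterministic. We identify a direction $x\in\mathbb R^d$ with $(0,x)$.

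In a Step 2 round of level $s$, we have $v_t=\mathbb E_t\langle a_t-\mathbb E_ta_t,\zeta\rangle$. Given the history, $\bar D_j$ takes at most $e^{H_j}$ values. Fact (e) therefore gives
$$
v_t\le\sum_j\sqrt{2H_j\,\mathbb E_t|G^{-1/2}\bar D_j|^2}+\sqrt{\frac{d+1}\lambda\,\mathbb E_t|\epsilon|^2}.\tag{6}
$$

Let $\Psi_j$ be the log-determinant of the quadratic form $G^{-1}$ restricted to $U_{j-1}$. It never increases, and its total decrease is at most $k_{j-1}\log(1+2T/\lambda)$.

Let $\Pi$ be the orthogonal projection onto $G^{-1/2}U_{j-1}$, and let $y=G^{-1/2}\tilde a_t$. In Step 2 we have $|y|\le1$. By the Sherman–Morrison formula, $\Psi_j$ decreases in this round by
$$
-\log\Big(1-\frac{|\Pi y|^2}{1+|y|^2}\Big)\ge\frac{|\Pi y|^2}2 .
$$
Since $\bar D_j\in U_{j-1}$, Lemma 6 gives
$$
\mathbb E_t|G^{-1/2}\bar D_j|^2\le2\,\mathbb E_t|\Pi G^{-1/2}D_j|^2+\frac2\lambda\mathbb E_t|D_j-\bar D_j|^2\le2\,\mathbb E_t|\Pi y|^2+\frac2\lambda\mathbb E_t|D_j-\bar D_j|^2 .
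$$
In all other rounds $D_j=0$. Summing over rounds,
$$
\sum_t\mathbb E|G^{-1/2}\bar D_j|^2\le4k_{j-1}\log(1+2T/\lambda)+2T\delta/\lambda\lesssim k_{j-1}.
$$

Now (6), Cauchy–Schwarz and (3) yield
$$\sum_t\mathbb Ev_t\lesssim1+\sum_j\sqrt{Tk_{j-1}H_j}\lesssim W\sqrt T.$$
Summing over levels, the regret is $\lesssim W\sqrt T+\min\{d,T\}$. This completes the proof, since $\min\{d,T\}\le\sqrt{dT}\le\sqrt\pi\,W\sqrt T$. ∎

## Appendix C. Technical proofs

### C.1 Basic properties: the proof of Lemma 1

For a unit vector $x$, we have $\Sigma_p^{-1}\succeq xx^\top/(x^\top\Sigma_px)$. By fact (a), the objective tends to infinity as $\Sigma_p$ degenerates. Its minimum is therefore attained.

The width is invariant under translations. Let $F$ be a surjective linear map. The image of a design $p$ has covariance $F\Sigma_pF^\top$, and $F^\top(F\Sigma_pF^\top)^{-1}F\preceq\Sigma_p^{-1}$. Fact (a) gives $w(FB)\le w(B)$. Every subset of $F\mathcal A$ is the image of a subset of $\mathcal A$, so the same holds for $W$.

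After whitening, two independent draws from a design on $\mathcal A$ have mean squared distance $2d$. Two points at distance $r$ have expected Gaussian maximum $r/\sqrt{2\pi}$. This proves the lower bound.

By the Kiefer–Wolfowitz theorem, every $B\subseteq\mathcal A$ has a design under which all its centered, whitened points have norm at most $\sqrt d$. Cauchy–Schwarz and fact (e) give the two upper bounds. ∎

### C.2 Refining the cells: the proof of Lemma 2

Let $s=\lfloor n/200\rfloor$, so that $s\ge n/400$. Let $S_\iota=\mathbb E[zz^\top\mid\iota]$, and let $E_\iota$ be spanned by its eigenvectors with eigenvalue greater than $s/L_d$. Since $\mathrm{tr}\,S_\iota\le Ln$, we have $\dim E_\iota\le400LL_d$. The remaining part $F_\iota=P_{E_\iota^\perp}S_\iota P_{E_\iota^\perp}$ satisfies $\|F_\iota\|_{\rm op}\le s/L_d$ and $\mathbb EF_\iota\preceq I$.

Draw independent copies $\iota_1,\dots,\iota_s$ of the label. By fact (d),
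$$
\mathbb E\Big\|\sum_iF_{\iota_i}\Big\|_{\rm op}\le3s.\tag{7}
$$
We construct nets for the sampled cells other than $\bot$. The net $\{0\}$ is exact for $\bot$.

Let $U'$ be the span of the sampled vectors $c_{\iota_i}$, and let $B$ be the projection onto $U'^\perp$ of the union of the sampled cells. On these cells $P_{U'^\perp}a=P_{U'^\perp}z$, so $B$ lies in the ball of radius $\sqrt{Ln}$. It is also a linear image of a subset of $Z'$, so $w(B)\le W(Z')$.

The covariance of an optimal design for $B$ has trace at most $Ln$. Let $U''$ be spanned by its eigenvectors with eigenvalue greater than $400L$, and put $U=U'+U''$. Then $\dim U''\le s$ and $\dim U\le2s$. By fact (a),
$$
\mathbb E\max_{b\in B}\langle P_{U^\perp}b,g\rangle\le\sqrt{400L}\,W(Z').
$$
By fact (b), $P_{U^\perp}B$ has a $\sqrt n/8$-net of log-size at most $CLW(Z')^2/n$. For each sampled cell, the ball of radius $\sqrt{Ln}$ in $E_\iota$ also has a $\sqrt n/8$-net, of log-size at most $400LL_d\log(1+16\sqrt L)$.

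For $z$ in a sampled cell, let $x$ be the point of the first net nearest to $P_{U^\perp}z$, and let $y$ be the point of the second net nearest to $P_{E_\iota}z$. Approximate $z$ by $\hat z=P_{U^\perp}x+P_Uy$. Within a cell, the number of possible values of $\hat z$ obeys the bound in the lemma, and
$$
|z-\hat z|^2\le\frac{3n}{64}+2\,|P_UP_{E_\iota^\perp}z|^2 .
$$

Let $\Delta(\iota)$ be the smallest conditional mean squared error achievable in cell $\iota$ by a net of the allowed size. This quantity does not depend on the sample. We have shown that, for every sample,
$$
\frac1s\sum_i\Delta(\iota_i)\le\frac{3n}{64}+\frac2s\,\mathrm{tr}\Big(P_U\sum_iF_{\iota_i}\Big)\le\frac{3n}{64}+4\Big\|\sum_iF_{\iota_i}\Big\|_{\rm op}.
$$
Taking expectations and using (7), we get $\mathbb E\Delta(\iota)\le3n/64+12s\le n/8$. ∎

### C.3 The coupling: the proof of Lemma 3

**First-order optimality.** Choose $B_0\subseteq\mathcal A$ with $w(B_0)=W$. Use coordinates $\mathbb R^n$ on its affine hull in which an optimal design $p$ has mean zero and covariance $I$. Extend the coordinate map affinely to $\mathbb R^d$.

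Let $\psi(y)=\max_{b\in B_0}\langle b,y\rangle$. By Gaussian integration by parts,
$$
\Gamma:=\mathbb E[\nabla\psi(g)g^\top]=\mathbb E[\psi(g)(gg^\top-I)].
$$
This is the Hessian at zero of the convex function $x\mapsto\mathbb E\psi(x+g)$, so it is symmetric and positive semidefinite. By homogeneity, $\mathrm{tr}\,\Gamma=\mathbb E\psi(g)=W$.

Differentiating the Gaussian density shows that $\Sigma\mapsto\mathbb E\psi(\Sigma^{-1/2}g)$ has gradient $-\Gamma/2$ at $I$. Moving $p$ toward the point mass at $b$ changes the covariance in the direction $bb^\top-I$. Optimality of $p$ therefore gives
$$
b^\top\Gamma b\le W\qquad\text{for all }b\in B_0 .
$$

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\Gamma$. Since $\sum_{i\le n}1/i\le L_d$, some $k$ satisfies $k\sigma_k\ge W/L_d$. Let $E$ be spanned by the first $k$ eigenvectors. For $b\in B_0$,
$$|P_Eb|^2\le W/\sigma_k\le L_dk=R^2.$$

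**A linear coupling.** Let $K=\mathrm{conv}\,B_0$, and let $\|\cdot\|$ be the norm with unit ball $K-K$. Since $0\in K$, we have $\|\nabla\psi\|\le1$ almost everywhere. Fact (c) gives $\mathbb E\|\Gamma g\|\le CL_d$. By fact (a), for $\kappa=CL_d^{3/2}$ the event $\mathcal G=\{\|\Gamma g\|\le\kappa\}$ fails with probability at most $(32dL_d)^{-4}$.

On $\mathcal G$, the vector $\Gamma g/\kappa$ is a difference of two points of $K$. We can therefore draw $a,a'\in B_0$ given $g$ so that
$$
\mathbb E[a-a'\mid g]=\mathbf 1_{\mathcal G}\,\Gamma g/\kappa .
$$
Set $\rho=k\sigma_k/(32\kappa)$, and note that $\rho\gtrsim W$.

**Reducing the number of actions.** Apply Theorem 3 in $E$ to the set $P_EB_0/R$, whose hereditary width is at most $W$. Use the average of the laws of $P_Ea/R$ and $P_Ea'/R$, the dimension bound $k/2$, and the accuracy $\delta'=\min\{1/2,\rho^2/(4R^2k)\}$. This accuracy is at least an inverse polynomial in $2d$. We obtain a subspace $U\subset E$ and a net $\mathcal N$ with $\log(e|\mathcal N|)\lesssim W^2/k$.

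Let $V=E\cap U^\perp$ and $u=P_V$. For each $x\in\mathcal N$, choose a representative in $B_0$ whose image under $u$ is nearest to $RP_Vx$. Let $B_1$ be the set of representatives. Properties 1 and 2 now hold.

Let $b$ and $b'$ be the representatives of the net points assigned to $a$ and $a'$. By the triangle inequality,
$$
\mathbb E|u(a)-u(b)|^2+\mathbb E|u(a')-u(b')|^2\le8R^2\delta'.\tag{8}
$$

**The correlation.** Let $z=P_Vg$, and let $D$ and $\hat z$ be as in Property 3. The vector $g-z$ is centered and independent of $(z,D)$, and $z-\hat z\in E$ is centered given $D$. Hence
$$
\frac1\kappa\mathbb E\langle\Gamma g,z-\hat z\rangle=\frac1\kappa\mathbb E\langle\Gamma(z-\hat z),z-\hat z\rangle\ge\frac{\sigma_kk}{4\kappa}=8\rho .
$$
We have $\|\Gamma\|_{\rm op}\le W$ and $\mathbb E|z-\hat z|^2\le k$. Inserting $\mathbf 1_{\mathcal G}$ on the left therefore changes it by at most
$$\frac W\kappa\,(\mathbb E|g|^4)^{1/4}\,\mathbb P(\mathcal G^c)^{1/4}\sqrt k\le\frac{W}{16\kappa L_d}\le2\rho.$$
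Given $g$, the pair $(a,a')$ is independent of $D$, so $\mathbb E\langle u(a)-u(a'),z-\hat z\rangle\ge6\rho$. By (8), replacing $(a,a')$ by $(b,b')$ costs at most $4R\sqrt{k\delta'}\le2\rho$. This proves Property 3. ∎

### C.4 The decomposition: the proof of Lemma 6

Given $\omega$, the vectors $D_j$ are increments of a martingale closed by $a$. They are therefore centered, and their covariances sum to at most $\mathrm{Cov}(a\mid\omega)$.

By construction, $P_{U_j^\perp}a$ can be predicted from $\chi_j$ with mean squared error at most $\delta$. Conditional expectation is the best predictor, so
$$
\mathbb E\big|P_{U_j^\perp}(a-\mathbb E[a\mid\omega,\chi_j])\big|^2\le\delta\qquad(0\le j\le J).
$$
The vector $D_j-\bar D_j$ is a conditional expectation of this residual at index $j-1$. Jensen's inequality gives $\mathbb E|D_j-\bar D_j|^2\le\delta$.

Since $U_J=\{0\}$, the vector $\epsilon$ is the sum of the residual at index $J$ and the $J$ vectors $D_j-\bar D_j$. The triangle inequality in $L^2$ completes the proof. ∎
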